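# Nested ambiguity sets for iterative risk-constrained MPC: The price of ignoring the order of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative distributionally robust model predictive control (MPC) relies on nested ambiguity sets to retain its stored trajectories and to guarantee a non-increasing cost. We ask how small nested sets can be if they are *order-free*, that is, computed from the number $N$ of i.i.d. samples, their empirical distribution, and possibly a random seed drawn once. The sets must eventually lie within a distance $\theta_N\downarrow0$ of the empirical distribution. For every true distribution, they must cover it and be nested at all sample sizes with a prescribed probability. For finite support and the total variation distance, we prove that such sets exist if and only if $\sum_N N^{-3/2}/\theta_N<\infty$. Thus, $\theta_N=(\log N)^\alpha/\sqrt N$ is attainable exactly when $\alpha>1$. Without a seed, it is attainable exactly when $\alpha>2$. For the 1-Wasserstein distance on $[0,1]^d$, $d\ge2$, the best radius with a seed is $N^{-1/(2d)}$ up to a logarithmic factor. For $d\ge3$, this squares the usual sample complexity. The lower bounds allow sets of any shape and persist when nestedness is required only between iterations of a fixed length. In an explicit control problem, they force the iteration cost to increase infinitely often.

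## I. Introduction

A controller that learns about its environment should be able to reuse what it has already certified as safe. In distributionally robust control, this is guaranteed when new data only removes distributions from the ambiguity set. The usual sets are balls around the empirical distribution, and they lack this property: one sample moves the center much further than it reduces the radius. The issue is prominent in the iterative MPC scheme of Zolanvari and Cherukuri [1], which recomputes the ambiguity set from the accumulated dataset after each iteration. Their cost guarantee assumes nested sets, and they ask when this can be ensured with high probability. We determine the price of ensuring it with sets that depend on the data only through its size and empirical distribution.

#### Literature review

The scheme in [1] combines learning MPC [2] with risk constraints, and [3] develops it for Wasserstein balls. Nestedness is easy to obtain if earlier sets are remembered. One can intersect them, as is done for confidence sequences [4], [5], or accept a new set only when it lies in the old one, as Coppens and Patrinos do [6]. Under both rules, two controllers holding the same dataset may disagree on what is safe, because they received the samples in different orders. We are not aware of earlier bounds for nested sets that are free of this dependence.

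The closest quantitative results concern replicable estimation, where two independent datasets and a shared seed must give the same output [7]. Replicable distribution estimation is studied in [8], and lower bounds for replicable mean estimation, quadratic in the dimension, appear in [9], [10]. Our seeded construction uses the randomized rounding idea of this literature, in the form of ball carving [11]; see also [12]. Those lower bounds do not apply directly, since a nested set may change with every sample. Ours adapt two other ideas: the Steiner point of nested convex bodies has a short path [13], and a quadratic covariation can be expressed through a forward and a backward martingale [14].

#### Setup and contributions

Section III defines order-free maps. *First*, Section IV constructs nested total variation and Wasserstein balls using a seed. *Second*, Section V shows that the total variation construction is optimal and that the Wasserstein construction has the optimal exponent. It also finds the order of the smallest probability of losing nestedness while the dataset doubles, including its dependence on the support size. *Third*, Section VI determines the threshold for finite support when no seed is available. Section VII applies the results to the MPC scheme. The following table compares the attainable radii.

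| Information used | Finite support, $\theta_N=(\log N)^\alpha/\sqrt N$ | $[0,1]^d$, $d\ge3$ |
|---|---|---|
| Ordered samples (classical) | every $\alpha>0$ | order $N^{-1/d}$ |
| Empirical distribution and seed | exactly $\alpha>1$ | $N^{-1/(2d)}$, up to a logarithmic factor |
| Empirical distribution only | exactly $\alpha>2$ | no better than order $N^{-1/(2d)}$ |

## II. Preliminaries

*1) Notation:* The Euclidean norm is $\|\cdot\|$, the unit simplex in $\mathbb R^L$ is $\Delta_L$, and $[x]_+=\max(x,0)$. Positive constants $c,C$ may change between occurrences. We consider two supports $\mathcal W$.

- In the *finite case*, $\mathcal W=\{1,\dots,L\}$, $L\ge2$, and $\operatorname{dist}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.
- In the *Wasserstein case*, $\mathcal W=[0,1]^d$, $d\ge2$, and $\operatorname{dist}$ is the 1-Wasserstein distance.

The closed ball in the set $\mathcal P(\mathcal W)$ of distributions is $\mathcal B(\mu,\theta)$. The samples $w_1,w_2,\dots$ are i.i.d. with distribution $P$, and $\widehat P_N$ is the empirical distribution of the first $N$.

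*2) Standard estimates:* In the finite case, $\widehat P_N-P$ is a reverse martingale, so Doob's inequalities apply to suprema over $N\ge n$. We have $\mathbb E\|\widehat P_n-P\|^2\le1/n$, and McDiarmid's inequality gives
$$\Pr\big(\sqrt n\,\|\widehat P_n-P\|\ge1+t\big)\le e^{-t^2}.\tag{1}$$
If $z_N$ is the empirical frequency of an outcome of probability $p$, then
$$\Pr\Big(\sup_{N\ge n}|z_N-p|>t\Big)\le\min\Big\{2e^{-2nt^2},\frac{p(1-p)}{nt^2}\Big\}.\tag{2}$$
Each atom of the binomial $(n,p)$ law is at most $C/\sqrt{np(1-p)}$. For $v$ uniform on the unit sphere of $\mathbb R^L$, we have $\mathbb E\langle v,x\rangle^2=\|x\|^2/L$ and $\mathbb Ee^{\langle v,x\rangle}\le e^{\|x\|^2/(2L)}$.

In the Wasserstein case, let $\mu^{(l)}$ list the masses of the $2^{ld}$ dyadic cubes of side $2^{-l}$. By [15, Proposition 1], for every $m\ge1$,
$$\operatorname{dist}(\mu,\nu)\le\sqrt d\Big(2^{-m}+\sum_{l=1}^m2^{1-l}\|\mu^{(l)}-\nu^{(l)}\|_1\Big).\tag{3}$$

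## III. Problem Statement

The task in [1] is to steer $x_{t+1}=f(x_t,u_t)$ from $x_S$ to an equilibrium $x_F$, within compact state and input sets. One minimizes $\sum_tr(x_t,u_t)$ subject to the conditional value-at-risk constraint
$$\operatorname{CVaR}^P_\beta[g(x_t,w)]\le\delta\quad\text{for all }t.\tag{4}$$

The DR-RC-Iterative-MPC procedure of [1] starts with a stored trajectory on which $g\le\delta$ for all $w$. Iteration $j$ runs a receding-horizon controller that imposes (4) for all distributions in an ambiguity set $\mathcal D^{j-1}$. Its terminal state must be a stored state, and its terminal cost is the least stored cost-to-go. One sample is collected per time step, bringing the total to $N_j$. The procedure then forms $\mathcal D^j$, stores the new trajectory, and deletes all trajectories that violate the constraint for $\mathcal D^j$.

Let $J^j$ be the cost of iteration $j$. By [1, Proposition V.3], nothing is deleted after iteration $j$ if $\mathcal D^j\subseteq\mathcal D^{j-1}$. If the finite-horizon value function of iteration $j+1$ is also continuous at $x_F$, then $J^{j+1}\le J^j$.

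**Definition III.1** *(Order-free maps):* An *order-free map* specifies nonempty closed sets $\mathbb D_N=\mathbb D_N(\widehat P_N,\omega)\subseteq\mathcal P(\mathcal W)$. The seed $\omega$ is drawn once, independently of the samples. The map is *seedless* if it does not depend on $\omega$. It has *radius* $\theta_N$ if, for some $N^*$,
$$\mathbb D_N\subseteq\mathcal B(\widehat P_N,\theta_N)\quad\text{for all }N\ge N^*,\text{ all datasets, and all seeds}.$$
For $\zeta\in(0,1)$, it is *$\zeta$-nested* if, for every $P$,
$$\Pr\big(P\in\mathbb D_{N+1}\subseteq\mathbb D_N\text{ for all }N\big)\ge\zeta.\tag{5}$$

We assume that the events considered are measurable, and that $\theta_N$ is positive, eventually non-increasing, and tends to zero. The procedure uses $\mathcal D^j=\mathbb D_{N_j}$. The total variation and Wasserstein balls of [1] are seedless order-free maps. Our problem is to find the radii compatible with (5).

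The lower bounds address a weaker requirement than (5). For them, we fix integers $N_0,T\ge1$ and set $N_j=N_0+jT$. A *reversal* occurs at $j$ if $\mathcal D^{j+1}\not\subseteq\mathcal D^j$. A $\zeta$-nested map has no reversal with probability at least $\zeta$.

**Remark III.2** *(Using the order):* If the balls $\mathcal B(\widehat P_N,\theta_N)$, $N\ge N^*$, all contain $P$ with probability $\zeta$, their running intersection satisfies (5). In the finite case, (2) on dyadic ranges of $N$ permits $\theta_N=(\log N)^\alpha/\sqrt N$ for any $\alpha>0$. For $d\ge3$, the bound $\mathbb E\operatorname{dist}(\widehat P_N,P)\le C_dN^{-1/d}$ of [16] and McDiarmid's inequality permit a radius of order $N^{-1/d}$. This is the first row of the table. •

## IV. Nested Ambiguity Sets by Stable Rounding

We round the empirical distribution so that the result is unlikely to change as samples arrive.

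**Lemma IV.1** *(Rounding on a finite support):* For every $\epsilon>0$, there is a random map $R:\Delta_L\to\Delta_L$ with $\operatorname{dist}(R(p),p)\le\epsilon$ for all $p$, such that, for all $P$ and $n$,
$$\Pr\big(R(\widehat P_N)\ne R(P)\text{ for some }N\ge n\big)\le\frac{CL}{\epsilon\sqrt n}.$$
The constant $C$ is absolute.

*Proof.* Set $\rho=2\epsilon/\sqrt L$. Draw independent uniform points in $[-\rho,1+\rho]^L$, discarding the null event that they are not dense. Let $R(p)$ be the Euclidean projection onto $\Delta_L$ of the first point within distance $\rho$ of $p$. Then $\operatorname{dist}(R(p),p)\le\rho\sqrt L/2=\epsilon$.

Put $\eta=\sqrt L/(\rho\sqrt n)=L/(2\epsilon\sqrt n)$. We may assume $\eta\le1/2$. For a unit vector $v$, define
$$X_N=\widehat P_N-P,\qquad M=\sup_{N\ge n}\|X_N\|,\qquad M_v=\sup_{N\ge n}|\langle v,X_N\rangle|.$$
Let $I$ and $U$ be the intersection and union of the Euclidean balls of radius $\rho$ centered at $P$ and at $\widehat P_N$, $N\ge n$. All the roundings agree if the first random point in $U$ lies in $I$. Given the samples, the failure probability is therefore at most $(\operatorname{vol}U-\operatorname{vol}I)/V_\rho$, where $V_\rho$ is the volume of one ball.

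If $P+tv\in U$, then $t\le\rho+M_v$. If $0\le t\le\rho-M_v-M^2/\rho$, then $M\le\rho$ and
$$\|tv-X_N\|^2\le(t+M_v)^2+M^2\le(\rho-M^2/\rho)^2+M^2\le\rho^2,$$
so $P+tv\in I$. Take $v$ uniform on the sphere and $Y=LM_v/\rho$. Polar coordinates and Bernoulli's inequality give
$$\frac{\operatorname{vol}U}{V_\rho}\le\mathbb E_ve^Y,\qquad\frac{\operatorname{vol}I}{V_\rho}\ge1-\mathbb E_vY-\frac{LM^2}{\rho^2}.$$
The failure probability is thus at most $2\mathbb E[Ye^Y]+L\,\mathbb EM^2/\rho^2$. By Doob's $L^2$ inequality, both $\mathbb EY^2$ and $L\,\mathbb EM^2/\rho^2$ are at most $4\eta^2$. The same inequality and (1) give
$$\mathbb Ee^{2Y}\le4\,\mathbb Ee^{2L|\langle v,X_n\rangle|/\rho}\le8\,\mathbb Ee^{2\eta^2n\|X_n\|^2}\le C.$$
By the Cauchy–Schwarz inequality, the failure probability is at most $C\eta$. ∎

**Lemma IV.2** *(Rounding on a cube):* In the Wasserstein case, for $\epsilon\in(0,1]$, there is a random map $R$ with finitely supported values and $\operatorname{dist}(R(\mu),\mu)\le\epsilon$ for all $\mu$. The bound of Lemma IV.1 holds with right-hand side $C_d\epsilon^{-d}/\sqrt n$.

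*Proof.* Let $m$ be the least integer with $30\sqrt d\,2^{-m}\le\epsilon$. For $1\le l\le m$, take a rounding $R_l$ on $2^{ld}$ points with accuracy $\epsilon_l=2^{-3(m-l)/2}$. Consider the distributions $\nu$ on the centers of the level-$m$ cubes such that
$$\|\nu^{(l)}-R_l(\mu^{(l)})\|_1\le2\epsilon_l\quad\text{for all }l.$$
They form a compact convex set, which contains the discretization of $\mu$. Let $R(\mu)$ be its element of least Euclidean norm. By (3),
$$\operatorname{dist}(R(\mu),\mu)\le\sqrt d\,2^{-m}\Big(1+8\sum_{i\ge0}2^{-i/2}\Big)\le\epsilon.$$
The value $R(\mu)$ depends only on the vectors $R_l(\mu^{(l)})$. Since $d>3/2$, the failure probability is at most $C\sum_l2^{ld}/(\epsilon_l\sqrt n)\le C2^{md}/\sqrt n$. ∎

We now combine roundings of decreasing mesh.

**Theorem IV.3** *(Existence of nested balls):* Let $\kappa=1$ in the finite case and $\kappa=d$ in the Wasserstein case. If
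$$\sum_NN^{-3/2}\theta_N^{-\kappa}<\infty,$$
then for every $\zeta\in(0,1)$ there is a $\zeta$-nested order-free map with radius $\theta_N$. Its values are balls with finitely supported centers.

*Proof.* Let the seed specify roundings $R_i$ of accuracy $2^{-i}$. Their failure bounds are $A2^{\kappa i}/\sqrt n$, where $A=CL$ or $A=C_d$. Take $N^*$ so large that $\theta_N\le1$ is non-increasing from then on. Let $i(N)$ be the least integer $i$ with $4\cdot2^{-i}\le\theta_N$. Set $\mathbb D_N=\mathcal P(\mathcal W)$ for $N<N^*$, and otherwise
$$\mathbb D_N=\mathcal B\big(R_{i(N)}(\widehat P_N),\,3\cdot2^{-i(N)}\big)\subseteq\mathcal B(\widehat P_N,\theta_N).$$

Suppose that $R_{i(N)}(\widehat P_N)=R_{i(N)}(P)$ for all $N\ge N^*$. Then every set contains $P$, and the set is unchanged while $i(N)$ is constant. For $i'>i$,
$$\operatorname{dist}(R_{i'}(P),R_i(P))+3\cdot2^{-i'}\le2^{-i}+4\cdot2^{-i'}\le3\cdot2^{-i},$$
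so the sets are nested.

For each value $i$ that is used, let $n_i$ be the first $N\ge N^*$ with $i(N)=i$. The supposition fails with probability at most
$$A\sum_i\frac{2^{\kappa i}}{\sqrt{n_i}}\le\frac A2\sum_i2^{\kappa i}\sum_{N\ge n_i}N^{-3/2}\le8^\kappa A\sum_{N\ge N^*}N^{-3/2}\theta_N^{-\kappa}.$$
This is at most $1-\zeta$ for large $N^*$. ∎

In particular, the Wasserstein radius $N^{-1/(2d)}(\log N)^{\alpha/d}$ is attainable for every $\alpha>1$.

## V. Limits of Order-Free Maps

We first work in the finite case. The initial step replaces an arbitrary set by a point and a scalar that bounds the motion of that point. This is a discrete version of the Steiner point argument in [13].

**Lemma V.1** *(Summary of a set):* For a nonempty closed $\mathcal D\subseteq\Delta_L$ and $y$ uniform on $\{-1,1\}^L$, define
$$h(y)=\max_{\mu\in\mathcal D}\langle y,\mu\rangle,\qquad s(\mathcal D)=\mathbb E[h(y)y],\qquad m(\mathcal D)=\mathbb E[h(y)].$$
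If $\mathcal D\subseteq\mathcal B(p,\theta)$, then $\|s(\mathcal D)-p\|_1\le4\theta$ and $0\le m(\mathcal D)\le2\theta$. If $\mathcal D'\subseteq\mathcal D$, then
$$\|s(\mathcal D')-s(\mathcal D)\|_\infty\le m(\mathcal D)-m(\mathcal D').$$

*Proof.* The last claim holds because the function $h$ of $\mathcal D'$ is pointwise at most that of $\mathcal D$. For the others, put $\tilde h(y)=h(y)-\langle y,p\rangle$. Then $m=\mathbb E\tilde h\in[0,2\theta]$ and $s-p=\mathbb E[\tilde h(y)y]$. Let $\mu(y)$ be a maximizer, and let $y^\ell$ be $y$ with coordinate $\ell$ flipped. By symmetry,
$$|s_\ell-p_\ell|\le\tfrac12\mathbb E|\tilde h(y)-\tilde h(y^\ell)|=\mathbb E[\tilde h(y)-\tilde h(y^\ell)]_+\le2\,\mathbb E|\mu_\ell(y)-p_\ell|.$$
Summing over $\ell$ completes the proof. ∎

Now draw $P$ uniformly from $\Delta_L$, and draw the samples i.i.d. given $P$. Write $p_j=\widehat P_{N_j}$. Let $b_j$ be the empirical distribution of the next $T$ samples, and put $\xi_j=b_j-p_j$. Then $p_{j+1}-p_j=T\xi_j/N_{j+1}$. Define
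$$\mathcal F_j=\sigma(\omega,w_1,\dots,w_{N_j}),\qquad\mathcal G_j=\sigma(\omega,p_j,p_{j+1},\dots).$$
The Dirichlet posterior formula and exchangeability give
$$\bar p_j:=\mathbb E[b_j\mid\mathcal F_j]=\frac{N_jp_j+\mathbf 1}{N_j+L},\qquad\|\bar p_j-p_j\|_1\le\frac{2L}{N_j},\qquad\mathbb E[\xi_j\mid\mathcal G_{j+1}]=0.\tag{6}$$

Let $s_j\in\mathbb R^L$ and $m_j\in\mathbb R$ be functions of $(p_j,\omega)$. Call step $j$ *regular* if
$$\|s_{j+1}-s_j\|_\infty\le m_j-m_{j+1}.$$
For $s_j=s(\mathcal D^j)$ and $m_j=m(\mathcal D^j)$, every step without a reversal is regular.

The next lemma shows that a point which follows $p_j$ through regular steps forces two martingales to drift apart.

**Lemma V.2** *(One-step estimate):* Suppose that $\theta\ge TL/N_j$ and that $\|s_j-p_j\|_1\le4\theta$ always holds. Put $a=32\theta/L$, and let $\phi$ clip each coordinate to $[-a,a]$. Define
$$B_j=\langle\phi(p_{j+1}-s_{j+1}),\xi_j\rangle,\qquad F_j=\langle\phi(p_j-s_j),b_j-\bar p_j\rangle,$$
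$$G_j=\langle\phi(p_{j+1}-s_j)-\phi(p_j-s_j),\xi_j\rangle.$$
Then the following hold.

(i) We have $|B_j|,|F_j|\le2a$, $0\le G_j\le4a$, and $\mathbb E[F_j\mid\mathcal F_j]=\mathbb E[B_j\mid\mathcal G_{j+1}]=0$.

(ii) If step $j$ is regular, then $G_j\le B_j-F_j+2(m_j-m_{j+1})+64\theta/N_j$.

(iii) For every $A\in\mathcal F_j$, we have $\mathbb E[G_j\mathbb 1_A]\ge\Pr(A)^2/(64N_{j+1})$.

*Proof.* Each coordinate contributes a nonnegative term to $G_j$, because clipping is monotone and $p_{j+1}-p_j$ is a positive multiple of $\xi_j$. The rest of (i) follows from (6). The identity for $B_j$ uses order-freeness, which makes $s_{j+1}$ measurable with respect to $\mathcal G_{j+1}$.

For (ii), note that
$$G_j-B_j+F_j=\langle\phi(p_{j+1}-s_j)-\phi(p_{j+1}-s_{j+1}),\xi_j\rangle-\langle\phi(p_j-s_j),\bar p_j-p_j\rangle.$$
The right-hand side is at most $2\|s_{j+1}-s_j\|_\infty+2aL/N_j$.

For (iii), call $\ell$ good if $|p_{j,\ell}-s_{j,\ell}|\le a/2$. At least $3L/4$ coordinates are good. Since $T/N_{j+1}\le a/2$, a good coordinate is not clipped and contributes $T\xi_{j,\ell}^2/N_{j+1}$. Hence
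$$\mathbb E[G_j\mid\mathcal F_j,P]\ge\frac V{N_{j+1}},\qquad V:=\sum_{\ell\text{ good}}P_\ell(1-P_\ell).$$
The density of $P_\ell$ is at most $L$, so $\Pr(P_\ell(1-P_\ell)<4x/L)\le16x$. By Markov's inequality, more than $L/2$ coordinates satisfy this inequality with probability at most $32x$. Outside that event, $V\ge x$. Therefore,
$$\mathbb E[V\mathbb 1_A]\ge\int_0^\infty[\Pr(A)-32x]_+\,dx=\frac{\Pr(A)^2}{64}.\qquad∎$$

**Theorem V.3** *(Reversals while the dataset doubles):* Let $n\ge\max\{N_0,T\}$ and $\theta\ge TL/n$. Suppose that an order-free map always satisfies $\mathbb D_N\subseteq\mathcal B(\widehat P_N,\theta)$ for $n\le N\le3n$. Let $\pi$ be the probability, for $P$ uniform on $\Delta_L$, of a reversal at some $j$ with $n\le N_j<2n$. Then
$$(1-\pi)^2\le C_T\,\theta\Big(1+\frac{\pi\sqrt n}L\Big),\tag{7}$$
where $C_T$ depends only on $T$. In particular, if $\theta\le1/(8C_T)$, then
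$$\pi\ge\min\Big\{\frac12,\frac L{8C_T\theta\sqrt n}\Big\}.$$

*Proof.* Use the summaries of Lemma V.1. The set $\mathcal I=\{j:n\le N_j<2n\}$ has between $n/(2T)$ and $n$ elements. Let $\tau$ and $\tau'$ be its first and last reversals. Let $O$ consist of its indices outside $[\tau,\tau']$. If there is no reversal, put $\tau=\infty$ and $O=\mathcal I$.

The set $O$ consists of at most two runs of regular steps. Summing Lemma V.2(ii) gives
$$\sum_{j\in O}G_j\le\sum_{j\in O}(B_j-F_j)+72\theta.$$
Since $\{\tau\ge j\}\in\mathcal F_j$, parts (i) and (iii) show that the left-hand side has expectation at least $(1-\pi)^2/(384T)-4a\pi$.

The sums of $F_j$ and $B_j$ over all of $\mathcal I$ have mean zero. It remains to bound the omitted terms. Condition on $\mathcal F_{i+1}$, which contains $\{\tau=i\}$. Doob's inequality for the subsequent $F_j$ gives
$$\mathbb E\Big|\sum_{j=\tau}^{\tau'}F_j\Big|\le\pi(2a+4a\sqrt n),$$
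where the sum is zero if there is no reversal. Likewise, $\{\tau'=i\}\in\mathcal G_i$, and $B_{i-1},B_{i-2},\dots$ are martingale differences in reverse time. The same bound thus holds for $B_j$. Altogether,
$$\frac{(1-\pi)^2}{384T}\le72\theta+16a\pi\sqrt n,$$
which proves (7). The last claim follows by considering $\pi\le1/2$. ∎

**Remark V.4** *(Dependence on the support size):* By Lemma IV.1, the sets $\mathcal B(R(\widehat P_N),\theta/2)$, with rounding accuracy $\theta/2$, have $\pi\le CL/(\theta\sqrt n)$. The theorem is therefore sharp up to constants. In its range, making $\pi$ small takes order $L^2/\theta^2$ samples, whereas order $L/\theta^2$ samples suffice for coverage alone. •

**Corollary V.5** *(Wasserstein lower bound):* In the Wasserstein case, suppose that an order-free map with radius $\theta_N$ has no reversal with probability at least $\zeta>0$, for every $P$. Then
$$\liminf_{N\to\infty}N^{1/(2d)}\theta_N\ge\frac{\zeta^2}{8C_T}.$$

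*Proof.* For large $n$, put $q=\lceil n^{1/(2d)}\rceil$. Partition $\mathcal W$ into $L=q^d$ equal cubes, so that $\sqrt n\le L\le2^d\sqrt n$. Consider only distributions $P$ supported on their centers. Push each member of $\mathbb D_N$ forward by the map sending a point to the center of its cube, and take the closure of the resulting set.

This gives an order-free map on $L$ points and creates no new reversals. Mass transported from a center to a different cube travels at least $1/(2q)$. Hence, for $N\ge n$, the new sets lie within total variation distance $2q\theta_n$ of $\widehat P_N$. Applying (7) with $\theta=\max\{2q\theta_n,TL/n\}$ yields $\zeta^2\le2C_T\theta$. Since $TL/n\to0$, the claim follows. ∎

For a fixed finite support, the reversal probabilities of successive doublings may be small. The next result shows that they nevertheless accumulate. Write
$$U_j=\max_{\mu\in\mathcal D^j}\mu_1.$$

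**Theorem V.6** *(Necessity of the series condition):* In the finite case, suppose that $\sum_NN^{-3/2}/\theta_N=\infty$. Consider any order-free map with radius $\theta_N$. For Lebesgue-almost every $P\in\Delta_L$, there are almost surely infinitely many reversals. If $L=2$, then for almost every $P$ we also have $U_{j+1}>U_j$ infinitely often, almost surely.

*Proof.* Take $P$ uniform. For the first claim, use the summaries of Lemma V.1. For the second, use $s_j=(U_j,1-U_j)$ and $m_j=U_j$, for which regularity means $U_{j+1}\le U_j$. In both cases, $m_j$ is bounded and converges almost surely. By Fubini's theorem, it suffices to show that infinitely many steps are irregular almost surely. Constants may depend on $L$ and $T$.

We may replace $\theta_N$ by $\max\{\theta_N,N^{-1/2}\}$. The series still diverges, since whenever $\theta_n\le n^{-1/2}$ for a large $n$, the new terms with $n\le N<2n$ sum to at least $2^{-3/2}$. Define
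$$\mathcal I_k=\{j:2^k\le N_j<2^{k+1}\},\qquad\lambda_k=2^{-k/2}/\theta_{2^k}.$$
By monotonicity, $\sum_k\lambda_k=\infty$. For large $k$, apply Lemma V.2 on $\mathcal I_k$ with $\theta=\theta_{2^k}$ and $a=a_k$. Note that $a_k\to0$ and $\lambda_ka_k\le CN_j^{-1/2}$ for $j\in\mathcal I_k$.

Fix a large $k_0$. Let $\tau$ be the first irregular step in $\bigcup_{k\ge k_0}\mathcal I_k$, and put $\pi_0=\Pr(\tau=\infty)$. Sum Lemma V.2(ii) over the indices $j\in\mathcal I_k$ with $j<\tau$, and take expectations. The terms involving $m_j$ telescope and contribute $o(1)$ by dominated convergence. Including the term $j=\tau$ in the sums of $G_j,B_j,F_j$ changes them by $O(a_k)$. Since $\{\tau\ge j\}\in\mathcal F_j$ and $\mathbb EB_j=0$, we obtain
$$\frac{\pi_0^2}{384T}\le o(1)-\sum_{j\in\mathcal I_k}\mathbb E[B_j\mathbb 1_{\{\tau<j\}}]\qquad(k\to\infty).\tag{8}$$

To bound the last term, fix $i\le j$. Let $q$ be the empirical distribution of the samples numbered $N_i+1,\dots,N_{j+1}$. Given $\mathcal F_i$ and $p_{j+1}$, the mean of $b_j$ is $q$. Consequently,
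$$\mathbb E[\xi_j\mid\mathcal F_i,p_{j+1}]=\frac{N_i}{N_j}(q-p_i).$$
Compare $q$ with $P$, then $P$ with $\bar p_i$, and then $\bar p_i$ with $p_i$. The posterior variance of $P$, summed over coordinates, is at most $1/N_i$. Thus,
$$\mathbb E[\|q-p_i\|_1\mid\mathcal F_i]\le\sqrt{\frac L{N_{j+1}-N_i}}+\sqrt{\frac L{N_i}}+\frac{2L}{N_i}.$$
Writing $k(j)$ for the block containing $j$, we get
$$\sum_{j\ge i}\lambda_{k(j)}\big|\mathbb E[B_j\mid\mathcal F_i]\big|\le C\sum_{j\ge i}\frac{N_i}{N_j^{3/2}}\Big(\frac1{\sqrt{N_{j+1}-N_i}}+\frac1{\sqrt{N_i}}\Big)\le C.$$
The last bound is uniform in $i$, as one sees by splitting the sum at $N_j=2N_i$.

The events $\{\tau=i-1\}\in\mathcal F_i$ are disjoint. Summing over them gives
$$\sum_{k\ge k_0}\lambda_k\sum_{j\in\mathcal I_k}\big|\mathbb E[B_j\mathbb 1_{\{\tau<j\}}]\big|\le C.$$
If $\pi_0>0$, this and (8) contradict $\sum_k\lambda_k=\infty$. Hence $\pi_0=0$ for every large $k_0$. ∎

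Together, Theorems IV.3 and V.6 show that, in the finite case, a $\zeta$-nested order-free map with radius $\theta_N$ exists if and only if $\sum_NN^{-3/2}/\theta_N<\infty$.

## VI. Seedless Maps

A fixed rounding grid fails when $P$ lies on one of its boundaries, since $\widehat P_N$ then crosses that boundary repeatedly. The seed makes this unlikely. Without a seed, we instead move the grid in jumps, so that no boundary stays long in one place. This section concerns the finite case.

**Theorem VI.1** *(A seedless construction):* For every $\alpha>2$ and $\zeta\in(0,1)$, there is a seedless $\zeta$-nested order-free map with radius $(\log N)^\alpha/\sqrt N$.

*Proof.* Fix $\gamma\in(2,\alpha)$. Stage $i$ consists of the sample sizes $n\le N<4n$, where $n=4^i$. Put
$$h=2^{-i},\qquad M=\lceil i^\gamma\rceil,\qquad\epsilon_i=Mh.$$
Split the stage into $M$ consecutive pieces of length at most $K=\lceil3n/M\rceil$, numbered $\nu=0,\dots,M-1$. For $N$ in piece $\nu$, define
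$$\psi_N(z)=\epsilon_i\Big\lceil\frac{z-(\nu+\frac12)h}{\epsilon_i}\Big\rceil+4\epsilon_i\in[z+3\epsilon_i,z+5\epsilon_i].$$
Use $\mathbb D_N=\Delta_L$ before a large stage $i_0$, and thereafter
$$\mathbb D_N=\{\mu\in\Delta_L:\mu_\ell\le\psi_N(\widehat P_{N,\ell})\text{ for all }\ell\}.$$
This set contains $\widehat P_N$ and lies within distance $5L\epsilon_i$ of it, which gives the required radius.

Fix a coordinate, with probability $p$ and empirical frequency $z_N$, and put $\sigma^2=p(1-p)$. The bound $\psi_N(z_N)$ cannot increase between late stages, because $\epsilon_{i+1}/\epsilon_i\to1/2$ and $|z_{N+1}-z_N|\le1/N$.

Within a stage, $\psi_{N+1}\le\psi_N$. An increase from $N$ in piece $\nu$ therefore requires
$$z_N\le x<z_{N+1}\quad\text{for some }x\in\epsilon_i\mathbb Z+(\nu+\tfrac12)h.$$
Each $x\in h(\mathbb Z+\frac12)$ belongs to exactly one piece. Let $E_x$ be the event that it is crossed in this way during that piece.

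Set $t=h\min\{\sqrt{\log M},\sigma M^{1/4}\}$. By (2), outside an event of probability $3M^{-1/2}$, we have $|z_N-p|\le t$ for all $N\ge n$. In that case, $p\le\psi_N(z_N)$ throughout the stage, and only the points $x$ with $|x-p|\le t$ can be crossed. There are at most $1+2\sqrt{\log M}$ of them.

If $\sigma^2n<M$, such a point would be within $3M/n<h/2$ of $0$ or $1$, so none exists. Otherwise, let $N'$ start the piece of $x$, and put $S_N=Nz_N$. The event $E_x$ implies
$$|S_{N'}-N'x|\le Z:=\max_{0\le k\le K}|S_{N'+k}-S_{N'}-kx|.$$
The variable $Z$ is independent of $S_{N'}$, and $\mathbb EZ\le2\sigma\sqrt K+Kt$. The bound on binomial atoms gives
$$\Pr(E_x)\le C\,\frac{1+\sigma\sqrt K+Kt}{\sigma\sqrt n}\le CM^{-1/2}.$$
Summing over points, coordinates, and stages, the failure probability is at most $CL\sum_{i\ge i_0}i^{-\gamma/2}\sqrt{\log i}$. This is below $1-\zeta$ for large $i_0$. ∎

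The exponent $2$ itself is not attainable.

**Theorem VI.2** *(Seedless lower bound):* Consider a seedless order-free map with radius $\theta_N=A(\log N)^2/\sqrt N$, where $A>0$. Every compact interval $I_0\subset(0,1)$ of positive length contains a $p$ such that, for $P=(p,1-p,0,\dots,0)$, almost surely $U_{j+1}>U_j$ infinitely often.

*Proof.* Let $S_j$ count the ones among the first $N_j$ samples. Then $U_j=U_j(S_j)$, where $|U_j(k)-k/N_j|\le\theta_{N_j}$ for large $j$. Constants may depend on $A$, $T$, and $I_0$. We first locate many counts from which $U_j$ can increase, then show that they are visited, and finally choose $p$.

*Step 1.* Let $n$ be large and put $\theta=\theta_n$. Take a closed interval $I\subseteq I_0$ of length $6\theta$ with midpoint $y$. For $n\le N_j\le2n$, set
$$\mathcal A_j=\{k\in\{0,\dots,N_j\}:U_j(k)\le y\}.$$
This set contains all $k\le(y-\theta)N_j$ and no $k>(y+\theta)N_j$. Hence $\big||\mathcal A_j|-yN_j\big|\le3n\theta$.

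Call $(j,k)$ *critical* if $k\in\mathcal A_j$ and $k+T\notin\mathcal A_{j+1}$. Such a pair satisfies $|k/N_j-y|\le2\theta$. Since $0,\dots,T-1\in\mathcal A_{j+1}$, there are at least $T+|\mathcal A_j|-|\mathcal A_{j+1}|$ critical pairs with index $j$. Any $b$ consecutive indices therefore carry at least $bT(1-y)-6n\theta$ critical pairs. This is at least $n\theta$ for $b=\lceil7n\theta/(1-\max I_0)\rceil$.

Divide the indices with $n\le N_j<N_{j+1}\le2n$ into runs of length $b$, discarding the remainder. Keep $\lceil n\theta\rceil\le b$ critical pairs from each run, for a total of at least $cn$. By the pigeonhole principle, some closed interval $I'\subseteq I$ of length $n^{-1/2}$ contains the ratios $k/N_j$ of
$$M=\lceil cn/(\log n)^2\rceil$$
kept pairs. Let $\mathcal C$ be a set of exactly $M$ such pairs.

*Step 2.* Let $p\in I'$. Condition on the first $n'\le n/2$ samples, and suppose that their number of ones is within $\sqrt n$ of $n'p$. Let $Z$ count the pairs $(j,k)\in\mathcal C$ with $S_j=k$. The local central limit theorem gives $\mathbb EZ\ge cM/\sqrt n$.

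Given the history up to a visit at index $j$, a specified pair with index $j'>j$ is visited with probability at most $C(j'-j)^{-1/2}$. Consider first the at most $2b$ pairs in the current and next runs. Those within $b^{2/3}$ indices contribute at most $1+b^{2/3}$ visits, since there is at most one visit per index. The others contribute at most $Cb\cdot b^{-1/3}$ in expectation.

List the pairs in later runs in order of index. The $l$-th is at least $l$ indices away, so together they contribute at most $C\sqrt M$. Since $b^{2/3}=o(\sqrt M)$, conditioning on the first visit yields
$$\mathbb EZ\le C\sqrt M\,\Pr(Z>0).$$
Thus, $\Pr(Z>0)\ge c/\log n$. After the first visit, the next $T$ samples are all ones with probability $p^T$, and then $U_j\le y<U_{j+1}$. So, with conditional probability at least $c/\log n$, an increase occurs between sample sizes $n$ and $2n$.

*Step 3.* Put $n_i=(i!)^5$. For large $i$, we have $6\theta_{n_{i+1}}\le n_i^{-1/2}$. We can therefore apply Step 1 successively to $n=n_i$, choosing each interval $I$ inside the preceding $I'$. Let $p$ lie in all these intervals.

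Take $n'=2n_{i-1}$. By Chebyshev's inequality, the condition in Step 2 fails with probability at most $2i^{-5}$. It therefore holds for all large $i$, almost surely. Since $\sum_i1/\log n_i=\infty$, the conditional Borel–Cantelli lemma gives infinitely many increases. ∎

## VII. Consequences for DR-RC-Iterative-MPC

The constructions supply the nestedness hypothesis of [1] for all iterations at once.

**Proposition VII.1** *(Guarantee over all iterations):* Run the procedure with a $\zeta$-nested map, and assume that each iteration has finite, possibly data-dependent, length. With probability at least $\zeta$, every trajectory satisfies (4) and no stored trajectory is ever deleted. On the same event, $J^{j+1}\le J^j$ for every $j\ge1$ at which the continuity condition of Section III holds.

*Proof.* The event in (5) concerns all sample sizes. On it, $P\in\mathcal D^j\subseteq\mathcal D^{j-1}$ whatever the values of $N_j$. Membership gives (4), and inclusion gives the other claims by [1, Proposition V.3]. ∎

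The lower bounds are also visible in closed loop. Take $\mathcal W=\{1,2\}$, states $(k,z)\in\{0,1,2\}\times[0,1]$, inputs $u\in[0,1]$, and prediction horizon $2$. Set $x_S=(2,0)$, $x_F=(0,0)$, and
$$f((k,z),u)=([k-1]_+,u),\qquad r((k,z),u)=k+z+u,$$
$$g((k,z),w)=\delta+k(2-k)\mathbb 1_{\{w=1\}}-z.$$
Here $z$ is the clearance from an obstacle that may be present at the middle step. Initialize with the robustly safe trajectory $(2,0),(1,1),(0,0)$.

**Proposition VII.2** *(Unavoidable cost increases):* In this problem, $J^{j+1}>J^j$ infinitely often almost surely in each of the following cases.

(i) The map is order-free with radius $\theta_N$, where $\sum_NN^{-3/2}/\theta_N=\infty$, and $P_1\in(0,\beta)$ lies outside a Lebesgue-null set depending on the map.

(ii) The map is seedless and order-free with radius $A(\log N)^2/\sqrt N$, and $P_1$ belongs to a dense subset of $(0,\beta)$ depending on the map.

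*Proof.* The risk constraint holds automatically at $k=0,2$. At $k=1$, in iteration $j+1$, it reads $z\ge\min\{1,U_j/\beta\}$. The controller chooses equality and then moves to $x_F$. Hence $T=2$ and
$$J^{j+1}=3+2\min\{1,U_j/\beta\}.$$
Since $U_j\to P_1<\beta$, every sufficiently late increase of $U_j$ increases the cost. Apply Theorems V.6 and VI.2. ∎

## VIII. Conclusions

Ambiguity sets computed from the empirical distribution can be nested with high probability, but they must be larger than sets that use the order of the samples. On a finite support, we characterized the attainable radii with a seed and found the exact logarithmic threshold without one. For Wasserstein sets on $[0,1]^d$, $d\ge3$, ignoring the order squares the worst-case sample complexity, up to logarithmic factors. This gives a quantitative reason to let an iterative controller remember its previous ambiguity set. We have not determined the exact logarithmic factor in the Wasserstein case, or whether a seedless map attains the exponent $1/(2d)$.
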